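\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ee}{{\rm e}}

\begin{document}

\title{\bf The null tail and the exact Bahadur efficiency\\ of the Shapiro--Wilk test for normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the $p$-value of the Shapiro--Wilk test up to a factor that tends to one, uniformly over the whole range of the statistic. There is a phase transition at the level $n^{-3}$. Above this level the classical limit law is accurate. Below it the $p$-value is governed by a single outlier and is an explicit multiple of a Student tail probability. It follows that the exact Bahadur slope against every alternative is $-\log\rho^2$, where $\rho$ is the correlation of the population normal probability plot. Close to the hypothesis, the exact efficiency is one third of the approximate one, and so it never exceeds $1/3$. This settles the comparison with the Epps--Pulley test, in favour of the latter, for the six close alternatives studied by Ebner and Henze.
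\end{abstract}

\noindent{\em Keywords: test for normality; Shapiro--Wilk statistic; Bahadur efficiency; large deviations; uniform spacings}

\section{Introduction}\label{sec:intro}
This article finds the exact Bahadur efficiency of the Shapiro--Wilk test, by way of a complete asymptotic description of its null distribution. Let $X_1,X_2,\ldots$ be independent random variables with a common non-degenerate distribution function $G$, and let $H_0$ be the hypothesis that $G$ is normal with unknown mean and variance. Write $X_{(1)}\le\ldots\le X_{(n)}$ for the ordered sample. The test rejects $H_0$ for small values of
\begin{equation}\label{defW}
W_n=\frac{\big(\sum_{i=1}^n a_iX_{(i)}\big)^2}{\sum_{i=1}^n(X_i-\overline X_n)^2},
\end{equation}
where $a=(a_1,\ldots,a_n)$ is a unit vector. Shapiro and Wilk \cite{SW} take $a$ proportional to $\Sigma^{-1}m$, where $m$ and $\Sigma$ are the mean vector and the covariance matrix of the standard normal order statistics. Shapiro and Francia \cite{SF} use $m$ itself, and de Wet and Venter \cite{DV} use the quantiles $\Phi^{-1}(i/(n+1))$. The null distribution of $W_n$ is free of parameters, and $\PP_0$ will refer to standard normal observations.

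For all three statistics, $n(1-W_n)-\alpha_n$ converges in distribution under $H_0$ to $\zeta$, where
\begin{equation}\label{defzeta}
\alpha_n=\log(2\log n)+\gamma-\frac32,\qquad \zeta=\sum_{j\ge3}\frac{N_j^2-1}{j}.
\end{equation}
Here $\gamma$ is Euler's constant and the $N_j$ are independent and standard normal. This law was found in \cite{DV} and extended to the original statistic by Leslie, Stephens and Fotopoulos \cite{LSF}; see \cite{BC} for an approach through the Wasserstein distance. We know of no result on moderate or large deviations of $W_n$.

Such results are needed for Bahadur's comparison of tests, and they are scarce when parameters are estimated. Nikitin and Tchirina \cite{NT} treated the Lilliefors test for exponentiality, and Arcones \cite{AR} gave variational bounds for two tests of normality. A correlation statistic for a simple hypothesis is studied in \cite{GT}. Tests of normality have therefore been ranked by {\em approximate} efficiencies, which are computed from the limit law. Milo\v{s}evi\'c, Nikitin and Obradovi\'c \cite{MNO} did this for tests based on the empirical distribution function, and Ebner and Henze \cite{EH} for the Epps--Pulley test; see also \cite{MMO}, and \cite{EE,GPT} for the spectra involved. The paper \cite{EH} names the Shapiro--Wilk and Shapiro--Francia tests among the classical rivals of the Epps--Pulley test, but they are absent from its comparison.

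We show that the limit law misjudges these two tests by a factor of three, even arbitrarily close to $H_0$, and we locate the significance level at which it begins to fail. Two mechanisms compete: a slight skewness of the whole sample, and one outlying observation. The situation resembles Nagaev's \cite{NA} theory for sums with stretched exponential tails. For fixed $n$, samples with one outlier are known to give the extreme value of $W_n$ \cite{SW} and to govern the end of the distribution of the Jarque--Bera statistic \cite{LA}.

Section \ref{sec:main} states the results. Section \ref{sec:spacings} gives an exact representation of the null law by uniform spacings, and Section \ref{sec:bounds} derives exponential bounds from it. The two mechanisms are treated in Sections \ref{sec:without} and \ref{sec:with}. Section \ref{sec:slopes} is devoted to the slopes, and Section \ref{sec:alt} to the alternatives of \cite{EH,MNO}.

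\section{The null tail and exact Bahadur efficiency}\label{sec:main}
We identify $y\in\R^n$ with the step function that equals $\sqrt n\,y_i$ on the cell $((i-1)/n,i/n]$. This embeds $\R^n$ isometrically into $L^2(0,1)$, whose inner product and norm are $\ip{\cdot}{\cdot}$ and $\|\cdot\|$. Let $H_0,H_1,\ldots$ be the Hermite polynomials, orthonormal with respect to the standard normal density $\varphi$, and put $f_j=H_j\circ\Phi^{-1}$. Thus $f_1=\Phi^{-1}$. We assume that
\begin{equation}\label{weights}
\sum_{i=1}^na_i=0,\qquad \|a\|=1,\qquad \sqrt n\,\|a-f_1\|\to0 .
\end{equation}
We call $a$ antisymmetric if $a_{n+1-i}=-a_i$. The three choices above are antisymmetric, and \eqref{weights} is verified for them in Section \ref{sec:spacings}.

Define $\eta=\eta_n\in(0,\pi/2)$ by $\sin^2\eta=na_n^2/(n-1)$. For large $n$, this is the smallest possible value of $W_n$. Let
\[
\Psi_n(\tau)=\PP\big(t_{n-2}\ge\sqrt{n-2}\,\tan\tau\big)=k_n\int_\tau^{\pi/2}\cos^{n-3}u\dd u,\qquad k_n\sim\sqrt{n/(2\pi)},
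\]
where $t_{n-2}$ has Student's distribution with $n-2$ degrees of freedom.

\begin{theorem}\label{thm:main}
Let $a$ be antisymmetric and satisfy \eqref{weights}. Put $x=n(1-w)$. As $n\to\infty$, uniformly in $w\in(\sin^2\eta,1]$,
\[
\PP_0(W_n\le w)\ \sim\ {\bf 1}\{x\le3\log n\}\,\PP(\zeta\ge x-\alpha_n)+{\bf 1}\{x\ge\log n\}\,\Pi_n(w),
\]
where
\[
\Pi_n(w)=n\sqrt{2\Gamma(3-2\theta)}\,(2\log n)^{\theta}\,\Psi_n\big(\eta+\arccos\sqrt w\big),\qquad \theta=\frac12+\sqrt{\frac{\log n}{2x}} .
\]
\end{theorem}

The indicators only switch off each term well inside the range where the other one dominates. The change of regime occurs at $x\sim2\log n$, where the probability is $n^{-3+o(1)}$.

\begin{corollary}\label{cor:tail}
Under the assumptions of Theorem \ref{thm:main}, let $y_n\to\infty$, $y_n=o(n)$ and $p_n=\PP_0(n(1-W_n)-\alpha_n\ge y_n)$. Then
\[
-\log p_n\sim\min\Big\{\frac{3y_n}2,\ \frac{y_n}2+\sqrt{2y_n\log n}\Big\}.
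\]
The ratio $p_n/\PP(\zeta\ge y_n)$ tends to $1$ if $\limsup y_n/\log n<2$, and to $\infty$ if $\liminf y_n/\log n>2$. Moreover,
\begin{equation}\label{LD}
\lim_{n\to\infty}\frac1n\log\PP_0(W_n\le w)=\frac12\log w,\qquad 0<w<1 .
\end{equation}
\end{corollary}

In particular, the critical value of $n(1-W_n)$ at the level $n^{-k}$ is asymptotic to $\max\{2k/3,\,2(\sqrt{1+k}-1)^2\}\log n$.

Let $F_n(w)=\PP_0(W_n\le w)$, so that $F_n(W_n)$ is the $p$-value. The {\em exact Bahadur slope} $c_W(G)$ is the limit of $-(2/n)\log F_n(W_n)$ under $G$. The {\em approximate slope} $c_W^*(G)$ is obtained if $F_n(w)$ is replaced by $\PP(\zeta\ge n(1-w)-\alpha_n)$. No test has an exact slope greater than $2\,{\rm KL}(G)$, where ${\rm KL}(G)$ is the least Kullback--Leibler divergence of $G$ from a normal law, and efficiencies are slopes divided by this bound (see \cite{BA,NI}). If $G$ has finite variance $\sigma^2(G)$, put
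\[
\rho(G)=\frac1{\sigma(G)}\int_0^1G^{-1}(t)\,\Phi^{-1}(t)\dd t ,
\]
and put $\rho(G)=0$ otherwise. Then $0\le\rho(G)<1$ unless $G$ is normal.

\begin{theorem}\label{thm:slope}
Let $a$ be any unit vectors with $\sum a_i=0$ and $\|a-f_1\|\to0$. For every non-normal $G$, almost surely,
\[
-\frac2n\log F_n(W_n)\longrightarrow c_W(G)=-\log\rho^2(G)\in(0,\infty].
\]
On the other hand, $c_W^*(G)=3(1-\rho^2(G))$. Hence $c_W(G)/c_W^*(G)\to1/3$ as $\rho(G)\to1$.
\end{theorem}

Throughout, $\ell=\sqrt{2\log n}$, the sample size is sufficiently large, and $c,C$ are positive constants that may change from line to line.

\section{Reduction to uniform spacings}\label{sec:spacings}
Let $I=\varphi\circ\Phi^{-1}$. Since $I(t)\sim t\sqrt{2\log(1/t)}$ as $t\to0$, we have
\begin{equation}\label{deriv}
f_1'(t)=\frac1{I(t)}\le\frac C{t\sqrt{\log(1/t)}},\qquad |f_2'(t)|=\frac{\sqrt2\,|f_1(t)|}{I(t)}\le\frac Ct,\qquad 0<t\le\frac12 .
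\end{equation}
Suppose that $p_i\in[(i-1)/n,i/n]$ and $1/(4n)\le p_i\le1-1/(4n)$. Applying \eqref{deriv} cell by cell gives
\begin{equation}\label{cells}
\big\|(\Phi^{-1}(p_i))_{i\le n}-\sqrt n\,f_1\big\|^2\le C\sum_{k\le n/2}\frac1{k^2\log(n/k)}\longrightarrow0 .
\end{equation}
So the normalized vector $(\Phi^{-1}(p_i))_i$ satisfies the last condition in \eqref{weights}. This covers $p_i=i/(n+1)$. It also covers $p_i=\Phi(m_i)$. Indeed, $\log\Phi$ is concave, whence $\log\Phi(m_i)\ge-\sum_{j=i}^n1/j\ge\log\frac{i-1/2}{n+1/2}$, and by symmetry $\Phi(m_i)\le i/(n+1/2)$. The Shapiro--Wilk weights are then covered by Leslie's theorem $\|\Sigma^{-1}m-2m\|\to0$ (see \cite{LE,LSF}). Conversely, \eqref{weights} and \eqref{cells} imply $\sqrt n\,a_n=\ell+o(1)$.

In this section and the next we assume \eqref{weights}, but not antisymmetry. Sums over $k$ run from $1$ to $n-1$. Put $t_k=k/n$, $\chi_t={\bf 1}_{(t,1)}-(1-t)$ and $v_k^0=\chi_{t_k}/(\sqrt n\,I(t_k))$. From $\int_z^\infty H_j\varphi=H_{j-1}(z)\varphi(z)/\sqrt j$ and a direct computation,
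\begin{equation}\label{vzero}
\ip{v_k^0}{f_j}=\frac{f_{j-1}(t_k)}{\sqrt{jn}}\quad(j\ge1),\qquad \ip{v_k^0}{v_l^0}=\frac{t_k(1-t_l)}{nI(t_k)I(t_l)}\quad(k\le l).
\end{equation}
In particular $\|v_k^0\|^2=\|v_{n-k}^0\|^2\le C/(k\log(n/k))$ for $k\le n/2$, so that $\max_k\|v_k^0\|\to0$. Therefore
\begin{equation}\label{positive}
\ip{\chi_{t_k}}{a}=I(t_k)\big(1+\ip{v_k^0}{\sqrt n(a-f_1)}\big)>0,
\end{equation}
and we may define
\[
v_k=\frac{\chi_{t_k}}{\sqrt n\,\ip{\chi_{t_k}}{a}},\qquad u_k=v_k-\frac a{\sqrt n}.
\]
The vector $u_k$ is the projection of $v_k$ onto $a^\perp$.

The centred ordered sample $Y=(X_{(i)}-\overline X_n)_i$ equals $\sum s_kv_k$, where $s_k=n\ip{\chi_{t_k}}{a}(X_{(k+1)}-X_{(k)})$. Put $D_k=s_k/\sum_ls_l$, $V=n\sum D_ku_k$ and $R=\|V\|^2$. Then
\begin{equation}\label{flat}
\frac{Y}{\|Y\|}=\sqrt{W_n}\,\Big(a+\frac V{\sqrt n}\Big),\qquad W_n=\frac1{1+R/n}.
\end{equation}
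Let $\PP_*$ be the law under which $D=(D_k)$ is uniform on the simplex, that is, a vector of uniform spacings.

\begin{lemma}\label{lem:rep}
Under $\PP_0$, the vector $D$ has density $W_n^{(n-1)/2}/\nu_n$ with respect to $\PP_*$, where $\nu_n=\E_*W_n^{(n-1)/2}$.
\end{lemma}

\begin{proof}
The vector $(s_k)$ has a density on $(0,\infty)^{n-1}$ proportional to $\exp(-\|Y\|^2/2)$, and $\|Y\|^2=s^2/(nW_n)$ with $s=\sum s_k$. Since $W_n$ is a function of $D$, integration with respect to $s^{n-2}\dd s$ gives the result.
\end{proof}

Let ${\cal C}=\sum u_k\otimes u_k$ and $\mu=\sum\|u_k\|^2$.

\begin{lemma}\label{lem:geo}
\begin{itemize}
\item[(a)] ${\cal C}\to\sum_{j\ge2}j^{-1}f_j\otimes f_j$ in Hilbert--Schmidt norm, $\|\sum u_k\|\to0$, and $\mu=\alpha_n+\frac12+o(1)$.
\item[(b)] $\max_k|\ip{u_k}{f_j}|=O(\ell^{j-1}/\sqrt n)$ for each $j\ge1$, and $\|{\cal C}f_2-f_2/2\|=O(\ell/\sqrt n)$.
\item[(c)] For fixed $k$ and $l$, both $\ell^2\ip{u_k}{u_l}$ and $\ell^2\ip{u_{n-k}}{u_{n-l}}$ tend to $1/\max(k,l)$, and $\ell^2\ip{u_k}{u_{n-l}}\to0$. For each $K$, $\limsup_n\ell^2\max_{K\le k\le n-K}\|u_k\|^2\le C/K$. Finally, $\ip{u_k}{u_l}\ge-1/n$ for all $k,l$.
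\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{vzero}, the matrix entries of ${\cal C}^0=\sum v_k^0\otimes v_k^0$ in the basis $(f_j)$ are Riemann sums, and they converge to those of $\sum_{j\ge1}j^{-1}f_j\otimes f_j$. The squared Hilbert--Schmidt norm of ${\cal C}^0$ is a Riemann sum for the square of
\[
\frac{\min(s,t)-st}{I(s)I(t)}=\sum_{j\ge1}\frac{f_{j-1}(s)f_{j-1}(t)}j .
\]
This kernel changes by a bounded factor within distance $1/(2n)$ of a grid point. By dominated convergence the sum tends to $\sum j^{-2}$, so ${\cal C}^0$ converges in Hilbert--Schmidt norm. By \eqref{positive}, $v_k=(1+\delta_k)v_k^0$, where $\sum\delta_k^2\to0$ and $|\delta_k|\le\|v_k^0\|$. Since $a\to f_1$, the first claim in (a) follows. Part (c) follows from \eqref{vzero} and $\ip{u_k}{u_l}=\ip{v_k}{v_l}-1/n$.

We have $\sum\|v_k^0\|^3\to0$, and the derivative of $t(1-t)/I^2(t)$ is $O(1/(t^2\log(1/t)))$ on $(0,1/2]$. Hence
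\[
\mu=\int_{1/n}^{1-1/n}\frac{t(1-t)}{I^2(t)}\dd t-1+o(1).
\]
The integral is known to equal $\log(2\log n)+\gamma+o(1)$; see \cite[Remark 2]{BF}.

For $j=1,2$ let $\tilde f_j=n^{-1}\sum f_j'(t_k)\chi_{t_k}$, the centred step function with jumps $f_j'(t_k)/n$. As $f_j'$ is monotone on each half of $(0,1)$, its Riemann sums starting from $1/2$ differ from the integrals by at most a constant times their largest term, plus $O(1/n)$. As in \eqref{cells}, it follows from \eqref{deriv} that $\|\tilde f_1-f_1\|=o(n^{-1/2})$ and $\|\tilde f_2-f_2\|=O(n^{-1/2})$. Thus $\sum u_k=\sqrt n(\tilde f_1-a)+\sum\delta_kv_k^0+a/\sqrt n\to0$.

The first claim in (b) is clear from \eqref{vzero}. The vector $(\ip{u_k}{f_2})_k$ is within Euclidean distance $O(\ell/\sqrt n)$ of $(f_1(t_k)/\sqrt{2n})_k$, whose entries sum to zero. So, up to $O(\ell/\sqrt n)$ in norm, ${\cal C}f_2$ equals $\sum f_1(t_k)v_k^0/\sqrt{2n}=\tilde f_2/2$.
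\end{proof}

\section{Exponential bounds}\label{sec:bounds}
Let $E_1,\ldots,E_{n-1}$ be independent standard exponential variables, and put
\[
Z=\sum E_ku_k,\qquad A=\frac1n\sum E_k,\qquad T=\|Z\|^2-\mu,\qquad T_0=T-\ip{Z}{f_2}^2 .
\]
Under $\PP_*$ we may take $V=Z/A$, and then $V$ is independent of $A$. The unit vectors $e_+=u_{n-1}/\|u_{n-1}\|$ and $e_-=u_1/\|u_1\|$ point towards the samples with one outlier. Put
\[
\Xi(v)=\max\{\ip{v}{e_+},\ip{v}{e_-}\},\qquad \psi(t)=\min(t,\ell\sqrt t),\qquad \zeta_*=\sum_{j\ge2}\frac{N_j^2-1}j .
\]

\begin{lemma}\label{lem:exp}
In distribution, $T\to\zeta_*$, $T_0\to\zeta_*-N_2^2/2$ and $\Xi(Z)\to0$. For all $0<t\le y$,
\begin{align}
\PP(T\le-t)&\le C\ee^{-2t},\label{low}\\
\PP(T\ge t)&\le C\exp\big(-0.99\min\{t,\ \ell\sqrt t\}\big),\label{up}\\
\PP\big(T\ge t,\ \Xi(Z)\le0.69\sqrt y\big)&\le C\exp\big(-0.99\min\{t,\ 1.1\,\ell t/\sqrt y\}\big).\label{upG}
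\end{align}
The bounds \eqref{up} and \eqref{upG} hold for $T_0$ with $3t/2$ as the first entry of each minimum.
\end{lemma}

\begin{proof}
We use the following inequality of G\"otze, Sambale and Sinulis \cite[Proposition 1.5]{GSS}. If $B$ is a symmetric matrix with rows $B_k$ and $Q=\sum B_{kl}(E_k-1)(E_l-1)$, then $\PP(|Q-\E Q|\ge t)$ is at most
\begin{equation}\label{HW}
2\exp\bigg(-c\min\bigg\{\frac{t^2}{\|B\|_{\rm HS}^2},\frac t{\|B\|_{\rm op}},\Big(\frac t{\max\|B_k\|}\Big)^{2/3},\Big(\frac t{\max|B_{kl}|}\Big)^{1/2}\bigg\}\bigg).
\end{equation}
Fix a small $\delta>0$ and an integer $K$. Let ${\cal E}=\{k:\min(k,n-k)\le K\}$, and consider the independent variables
\[
Q_1=\sum_{j=2}^K\Big(\sum_{k\notin{\cal E}}(E_k-1)\ip{u_k}{f_j}\Big)^2,\qquad Q_2=\Big\|\sum_{k\in{\cal E}}(E_k-1)u_k\Big\|^2 .
\]
Then $T=Q_1+Q_2-\E(Q_1+Q_2)+Q_3+o(1)$. Here $Q_3$ is the sum of a centred quadratic form, with matrix $B$, and a linear form in the $E_k-1$ whose coefficient vector has norm $o(1)$. Up to $O(n^{-1/3})$ in Hilbert--Schmidt norm, $B$ is the Gram matrix of the projections of the $u_k$ onto $\{f_2,\ldots,f_K\}^\perp$, minus the Gram matrix of $(u_k)_{k\in{\cal E}}$ padded with zeros. The $k$-th row of a positive semidefinite matrix has squared norm at most the operator norm times the $k$-th diagonal entry. Hence Lemma \ref{lem:geo} gives, for $n\ge n_0(K)$ and with $C$ independent of $K$,
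\[
\|B\|_{\rm HS}^2\le\frac CK,\quad\|B\|_{\rm op}\le\frac CK,\quad\max\|B_k\|\le\frac C{\sqrt K\ell},\quad\max|B_{kl}|\le\frac C{\sqrt K\ell^2}.
\]
The variable $T_0$ has the same decomposition, with the same constant term, if $j=2$ is omitted from $Q_1$. Since $\E Q_2\to0$ and $\E Q_3^2\le C/K$, the limit laws of $T$ and $T_0$ follow from Lindeberg's theorem on letting $K\to\infty$.

As $(\ell t)^{2/3}\ge\psi(t)$, \eqref{HW} and Bernstein's inequality allow us to fix $K=K(\delta)$ such that
\[
\PP(|Q_3|\ge\delta t)\le4\ee^{-2\psi(t)},\qquad t\ge1 .
\]
This proves \eqref{low}, because $Q_1,Q_2\ge0$ and $T\ge-\mu\ge-\ell^2$.

The linear forms in $Q_1$ have coefficients $O(n^{-1/3})$, and their covariance matrix tends to ${\rm diag}(1/2,\ldots,1/K)$. Bernstein's inequality, applied on a finite net of the unit sphere of $\R^{K-1}$, yields
\[
\PP(Q_1\ge t)\le C\exp\big(-(1-\delta)\min\{t,2\ell\sqrt t\}\big).
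\]
If $j=2$ is omitted, the first entry becomes $3t/2$.

Let $\sigma=\sum_{k\in{\cal E}}E_k$, a gamma variable of fixed shape, and let $\hat E=\max(E_1,E_{n-1})\le\sigma$. For $k,l\in{\cal E}$, the numbers $\ell^2\ip{u_k}{u_l}$ are at most $1/2+o(1)$, except for two diagonal entries, which tend to $1$. Therefore
\[
\ell\sqrt{Q_2}\le(1+o(1))\sqrt{\sigma(\sigma+\hat E)/2}+C .
\]
If $\hat E\le0.7\ell\sqrt y$ and $t\le y$, then $\sigma(\sigma+\hat E)/2\ge\ell^2t$ forces $\sigma\ge1.1\ell t/\sqrt y$. So, for $1\le t\le y$,
\[
\PP(Q_2\ge t)\le C\ee^{-(1-\delta)\ell\sqrt t},\qquad \PP(Q_2\ge t,\ \hat E\le0.7\ell\sqrt y)\le C\ee^{-1.1(1-\delta)\ell t/\sqrt y}.
\]
Bounded values of $t$ in \eqref{up} and \eqref{upG} are absorbed by $C$. For large $t$, split the range of $Q_1$ into intervals of length $\delta t$, and use independence and the subadditivity of concave functions. The exponents lose a factor $1-O(\delta)$. This proves \eqref{up}, and it proves \eqref{upG} with the event $\{\hat E\le0.7\ell\sqrt y\}$ in place of $\{\Xi(Z)\le0.69\sqrt y\}$. The same applies to $T_0$.

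It remains to compare these two events for $y\ge1$. If $\ip{Z}{e_+}\le0.69\sqrt y$ and $E_{n-1}>0.7\ell\sqrt y$, then $\sum_{k<n-1}c_kE_k\le-\sqrt y/200$, where $c_k=\ip{u_k}{e_+}\ge-C\ell/n$. By Lemma \ref{lem:geo}, $e_+\to0$ weakly, so $\sum c_k^2=\ip{{\cal C}e_+}{e_+}\to0$. Also $\sum c_k\to0$. Markov's inequality for $\exp(-\lambda\sum_{k<n-1}c_kE_k)$ with $\lambda=400\min(\sqrt y,\ell)$ bounds the probability in question by $\exp(-(2-o(1))\psi(y))$, which is small enough. The vector $e_-$ is treated likewise. The same properties of the $c_k$ give $\Xi(Z)\to0$.
\end{proof}

We transfer these facts to $R=\|Z\|^2/A^2$. Since $\PP(|A-1|>n^{-1/3})\le2\exp(-cn^{1/3})$, we have $R-\mu\to\zeta_*$ in distribution under $\PP_*$. Since $R$ is independent of $A$ and $\PP(A\ge1)\ge1/3$,
\begin{equation}\label{tailR}
\PP_*(R-\mu\ge t)\le3\,\PP(T\ge t)\le C\ee^{-0.99\psi(t)}.
\end{equation}
Next, $W_n^{(n-1)/2}$ is decreasing in $R$ and equals $\ee^{-R/2+o(1)}$ for $R\le\ell^4$. By \eqref{low}, $\ee^{-(R-\mu)/2}$ is uniformly integrable. With $M(s)=\E\,\ee^{s\zeta_*}$, which is finite for $s<1$, we obtain
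\begin{equation}\label{nu}
\nu_n\sim\ee^{-\mu/2}M(-1/2).
\end{equation}
The weight $\ee^{-\zeta_*/2}$ changes the variance of $N_j$ to $j/(j+1)$. Hence, for $F\ge0$,
\begin{equation}\label{tilt}
\E\big[\ee^{-\zeta_*/2}F(\zeta_*)\big]=M(-1/2)\,\E F(\zeta-1/2).
\end{equation}

\section{Samples without an outlier}\label{sec:without}
From now until the end of Section \ref{sec:with}, $a$ is antisymmetric. To prove uniformity it suffices to consider sequences $w=w_n$, and we pass to subsequences when convenient. Put
\[
r=n\Big(\frac1w-1\Big),\quad y=r-\mu,\quad \kappa=\sqrt n\tan\eta=\ell+o(1),\quad L=\frac n\kappa,\quad d=1-\frac{\sqrt r}L ,
\]
and $z=\frac23\sqrt y$ if $y>0$. Then $\{W_n\le w\}=\{R\ge r\}$, and $w>\sin^2\eta$ means $d>0$. A direct computation gives $\|u_{n-1}\|=1/\kappa$. By Lemma \ref{lem:geo}(c), the largest value of $R$ is therefore $L^2$, and the smallest value of $W_n$ is $\sin^2\eta$.

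If $\sqrt n\sin\tau\ge1$, the substitution $v=\cos u$ shows that $\Psi_n(\tau)\asymp\cos^{n-2}\tau/(\sqrt n\sin\tau)$. For $\tau_w=\eta+\arccos\sqrt w$ we have $\cos\tau_w=\sqrt w\,d\cos\eta$ and $\sqrt n\sin\tau_w=\sqrt w\,(\kappa+\sqrt r)\cos\eta$. Also $\cos^n\eta=n^{-1+o(1)}$. Thus, for $x\ge\log n$,
\begin{equation}\label{size}
\frac{\Psi_n(\tau_w)}{\cos^{n-3}\eta}\asymp\frac{w^{(n-3)/2}d^{\,n-2}}{\sqrt r},\qquad \Pi_n(w)=\frac{w^{(n-3)/2}d^{\,n-2}}{\sqrt r}\,n^{o(1)} .
\end{equation}

The next lemma replaces the skewness component $\ip{Z}{f_2}$ by an independent normal variable.

\begin{lemma}\label{lem:dec}
Let $N$ be standard normal and independent of $Z$, and let $q(s,u)=\PP(T_0+N^2/2\ge s,\ \Xi(Z)\le u)$. There are $\varepsilon_n\to0$ such that, for all $s\in\R$ and $0<u\le\infty$, the probability $\PP(T\ge s,\ \Xi(Z)\le u)$ lies between the two numbers
\[
(1\pm\varepsilon_n)\,q(s\mp\varepsilon_n,u\pm\varepsilon_n)\pm n^{-10}.
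\]
\end{lemma}

\begin{proof}
Put $b_k=\sqrt2\ip{u_k}{f_2}$ and $U=\sum b_kE_k$, so that $T=T_0+U^2/2$. Antisymmetry gives $b_{n-k}=-b_k$, and hence $\sum b_k=0$. For $|h|\le2\ell^2$, let a superscript $h$ indicate that each $E_k$ has been replaced by $\ee^{hb_k}E_k$. This map has Jacobian one. So, for bounded functions $F$ of $(E_k)$,
\begin{equation}\label{shift}
\E F=\E[F^h\Lambda_h],\qquad\Lambda_h=\exp\Big(-\sum E_k(\ee^{hb_k}-1)\Big),\qquad \E\Lambda_h^2\le\ee^{Ch^2}.
\end{equation}
Let $\Omega$ be the event on which
\[
\|Z\|\le n^{1/50},\qquad\max E_k\le n^{1/8},\qquad\Big\|\sum b_kE_ku_k-f_2/\sqrt2\Big\|\le n^{-1/4}.
\]
The last sum has mean $\sqrt2\,{\cal C}f_2$, and the Gram matrix of the $b_ku_k$ has trace $O(\ell^2\mu/n)$. By Lemma \ref{lem:geo}(b), \eqref{up} and \eqref{HW}, $\PP(\Omega^c)\le\exp(-n^c)$. By the Cauchy--Schwarz inequality, $\E[\Lambda_h;\Omega^c]$ obeys a bound of the same form.

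On $\Omega$ we have $Z^h=Z+hf_2/\sqrt2+O(n^{-1/5})$ in norm, and $\sum b_k^2E_k=1+O(n^{-1/4})$. Since $\ip{f_2}{e_\pm}=O(\ell^2/\sqrt n)$, it follows that, uniformly on $\Omega$ and in $h$,
\begin{gather*}
T^h=T_0+(U+h)^2/2+o(1),\qquad \Xi(Z^h)=\Xi(Z)+o(1),\\
\varphi(U^h-h)\Lambda_h\sim\varphi(U)\,\ee^{-hU-h^2/2}=\varphi(U+h).
\end{gather*}
Apply \eqref{shift} to $F={\bf 1}\{T\ge s,\ \Xi(Z)\le u\}\varphi(U-h)$ and integrate over $|h|\le2\ell^2$. By Bernstein's inequality, $\PP(|U|>\ell^2)\le2\exp(-c\ell^4)$. Up to an error $o(n^{-10})$, the left side thus gives the probability in question. On the right side, $U+h$ becomes the variable of integration and plays the role of $N$.
\end{proof}

\begin{proposition}\label{prop:without}
\begin{itemize}
\item[(a)] If $y\le(0.95\ell)^2$, then $\PP_0(R\ge r)\sim\PP(\zeta\ge x-\alpha_n)$.
\item[(b)] If $0.95\ell\le\sqrt y\le1.05\ell$, then $\PP_0(R\ge r,\ \Xi(V)\le z)\sim\PP(\zeta\ge x-\alpha_n)$.
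\item[(c)] If $\sqrt y\ge1.05\ell$, then $\PP_0(R\ge r,\ \Xi(V)\le z)=o(\Pi_n(w))$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $u=\infty$ in case (a) and $u=z$ in case (b). In both cases $x-\alpha_n=y+\frac12+o(1)$. By Lemma \ref{lem:rep} and \eqref{nu}, the probability in question is
\begin{equation}\label{weighted}
\frac{1+o(1)}{M(-1/2)}\,\E_*\big[\ee^{-(R-\mu)/2};\ R-\mu\ge y,\ \Xi(V)\le u\big]+O(n^{-10}).
\end{equation}
If $y$ is bounded above, the claim follows from weak convergence, uniform integrability and \eqref{tilt}, since $\zeta$ has a continuous distribution that is unbounded above.

Suppose that $y\to\infty$. The ratio $\PP(N^2/2\ge y-t)/\PP(N^2/2\ge y)$ tends to $\ee^t$ locally uniformly, and it is at most $C\exp(1.01\min(t_+,y))$. By Lemma \ref{lem:exp}, $\PP(T_0\ge t,\ \Xi(Z)\le u+1)\le C\ee^{-1.02t}$ for $0<t\le y+O(1)$. By uniform integrability, for each fixed $v\ge0$,
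\[
q(y+v+o(1),u+o(1))\sim\ee^{-v}\,\PP(N^2/2\ge y)\,\E\,\ee^{\zeta_*-N_2^2/2}.
\]
The same argument gives the same asymptotic value for $\PP(\zeta_*\ge y+v)$. These quantities exceed $n^{-3}$. Lemma \ref{lem:dec} and the concentration of $A$ now yield
\[
\PP_*(R-\mu\ge y+v,\ \Xi(V)\le u)\sim\PP(\zeta_*\ge y+v)\sim\ee^{-v}\,\PP(\zeta_*\ge y).
\]
So both overshoots over $y$ are asymptotically standard exponential. The expectation in \eqref{weighted} and $\E[\ee^{-\zeta_*/2};\zeta_*\ge y+o(1)]$ are therefore both asymptotic to $\frac23\ee^{-y/2}\PP(\zeta_*\ge y)$. Now \eqref{tilt} proves (a) and (b).

For (c), let $s=1/d$, and consider the event $\{1-n^{-1/3}\le A/s\le1\}$, which is independent of $V$. Rescaling the gamma density shows that it has probability at least $\frac13s^{n-1}\ee^{-(s-1)n}$. Together with $R\ge r$ and $\Xi(V)\le z$, it implies $T\ge y'$ and $\Xi(Z)\le0.69\sqrt{y'}$, where $y'=(1-3n^{-1/3})s^2y$. By \eqref{upG}, the latter event has probability at most $C\exp(-1.03s\ell\sqrt y)$. Since $(s-1)n=s\kappa\sqrt r\le1.01s\ell\sqrt y$, we obtain
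\[
\PP_*(R\ge r,\ \Xi(V)\le z)\le Cd^{\,n-1}\ee^{-0.02\ell\sqrt y}.
\]
On this event the density in Lemma \ref{lem:rep} is at most $w^{(n-1)/2}n^{o(1)}$. Comparison with \eqref{size} proves (c).
\end{proof}

\section{Samples with an outlier}\label{sec:with}

\begin{proposition}\label{prop:with}
If $\sqrt y\ge0.95\ell$, then $\PP_0(R\ge r,\ \Xi(V)>z)\sim\Pi_n(w)$.
\end{proposition}

\begin{proof}
{\em Step 1: removing one observation.} Put $a_i'=(a_i+a_n/(n-1))/\cos\eta$ for $i<n$. This is a centred unit vector. By \eqref{weights} and \eqref{cells}, $\sqrt{n-1}\,a'$ is within Euclidean distance $o(1)$ of $(\Phi^{-1}(i/n))_{i<n}$. By \eqref{cells} again, $a'$ satisfies \eqref{weights} for the sample size $n-1$. Primes will refer to the sample $X_1,\ldots,X_{n-1}$ with the weights $a'$. Sections \ref{sec:spacings} and \ref{sec:bounds} apply to it, and $\mu'=\mu+o(1)$. Write $\rho=\sqrt{W_n}$ and $\rho'=\sqrt{W'}$, and define $\tau$ by
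\[
\tan\tau=\sqrt{\frac{n-1}n}\ \frac{X_n-\overline X_{n-1}}{\|Y'\|}.
\]
Under $\PP_0$, the angle $\tau$ is independent of $Y'/\|Y'\|$ and has density $k_n\cos^{n-3}\tau$.

Let $e=v_{n-1}/\|v_{n-1}\|$, and append a zero coordinate to $a'$ and $Y'$. Then $e=a\sin\eta+e_+\cos\eta$ and $a'=a\cos\eta-e_+\sin\eta$. If $X_n$ is the largest observation, then $Y/\|Y\|=e\sin\tau+(Y'/\|Y'\|)\cos\tau$. In this case put $\xi=\ip{V}{e_+}$. Taking inner products of \eqref{flat} with $e$ and $a'$ gives
\[
\sin\tau=\rho\,\frac{\kappa+\xi}{\sqrt n}\cos\eta,\qquad\rho'\cos\tau=\rho\,\Big(1-\frac\xi L\Big)\cos\eta .
\]
Equivalently,
\begin{equation}\label{xi}
\tan\tau=\frac{\rho'(\kappa+\xi)}{\sqrt n\,(1-\xi/L)},\qquad R=R_{\tilde R}(\xi),
\end{equation}
where
\[
R_t(\xi)=\xi^2+\Big(1-\frac\xi L\Big)^2t,\qquad\tilde R=\frac{n\cos^2\eta}{n-1}R'=\big(1-O(\ell^2/n)\big)R'\le R' .
\]
For fixed $\rho'$ we use \eqref{xi} as a change of variable, whether or not $X_n$ is largest. With $\rho=(1+R_{\tilde R}(\xi)/n)^{-1/2}$ we have ${\rm d}\tau=\rho^2\dd\xi/(\rho'\sqrt n)$, and so
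\[
\cos^{n-3}\tau\dd\tau=\frac{\cos^{n-3}\eta}{\sqrt n}\,(\rho')^{-(n-2)}\rho^{n-1}\Big(1-\frac\xi L\Big)^{n-3}\dd\xi .
\]
The factor $(\rho')^{-(n-2)}$ cancels the density in Lemma \ref{lem:rep} for the reduced sample, up to its normalizing constant $\nu'$. Put
\[
J(t)=\int_z^L{\bf 1}\{R_t(\xi)\ge r\}\Big(1+\frac{R_t(\xi)}n\Big)^{-(n-1)/2}\Big(1-\frac\xi L\Big)^{n-3}\dd\xi .
\]
The case $\rho'=1$ shows that $\Psi_n(\tau_w)=k_nn^{-1/2}J(0)\cos^{n-3}\eta$. There are $n$ choices for the extreme observation and two choices of sign. Dropping the requirement that $X_n$ be largest, we get
\begin{equation}\label{upper}
\PP_0(R\ge r,\ \Xi(V)>z)\le\frac{2n\Psi_n(\tau_w)}{\nu'}\,\E_*'\bigg[\frac{J(\tilde R)}{J(0)}\bigg].
\end{equation}

Now suppose that $R'\le10\mu$ and $\xi>z$. In units of $\|Y'\|\rho'/\sqrt{n-1}$, the difference $X_n-\overline X_{n-1}$ is at least $\kappa+\xi$, by \eqref{xi}. In the same units the largest coordinate of $Y'$ is at most $\ell+o(1)+\sqrt{R'}$, by \eqref{flat}. Hence $X_n$ is indeed largest. Moreover, $\ip{v_1}{v_{n-1}}=o(1/n)$ implies $\ip{e_+}{e_-}<0$, so that $\ip{V}{e_-}\le\sqrt{R-\xi^2}\le\sqrt{R'}<z$. No sample is therefore counted twice, and \eqref{upper} is reversed if the expectation is restricted to $R'\le10\mu$.

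\smallskip
{\em Step 2: the function $J$.} Let $\theta_*=\kappa/(2\sqrt r)$, so that $\theta_*\le0.53$. By Lemma \ref{lem:geo}(c), $R'\le(1+o(1))L^2$. We claim that, uniformly in $t$,
\begin{equation}\label{J}
\frac{J(t)}{J(0)}\ \begin{cases}\ \sim\ee^{\theta_*t},&0\le t\le10\mu,\\ \ \le C\ee^{1.4\theta_*t},&0\le t\le r/2,\\ \ \le C\sqrt r\,\ee^{0.6\kappa\sqrt t},&r/2<t\le(1+o(1))L^2.\end{cases}
\end{equation}

Let $t\le r/2$. Since $(1-\xi/L)/L\le1/(4\xi)$, the derivative of $R_t$ lies between $2\xi(1-t/(4\xi^2))$ and $2\xi$. So $R_t$ increases on $[z,L]$, from a value below $r$ to $L^2$. Substitute $s=\sqrt{R_t(\xi)}\in[\sqrt r,L]$. Then $s/\sqrt2\le\xi\le s$, ${\rm d}\xi/{\rm d}s=1+O(t/r)$, and
\[
1-\frac sL=(1-\varepsilon)\Big(1-\frac\xi L\Big),\qquad \varepsilon=\frac{(1-\xi/L)\,t}{L(s+\xi)}\le\frac18 .
\]
Thus $J(t)/J(0)$ is the mean of $(1-\varepsilon)^{-(n-3)}\,{\rm d}\xi/{\rm d}s$ under the probability density on $[\sqrt r,L]$ proportional to $(1+s^2/n)^{-(n-1)/2}(1-s/L)^{n-3}$. The bounds $n\varepsilon\le\kappa t/(1.7\sqrt r)$ and $-\log(1-\varepsilon)\le8\varepsilon/7$ give the second line of \eqref{J}.

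If $t\le10\mu$, then $\kappa t/r\to0$ and $\kappa^2t/n\to0$. Hence $n\varepsilon^2\to0$ and $n\varepsilon\le\theta_*t+o(1)$, with equality for $s\le\sqrt r+1$. The first factor of the density is decreasing, so the mass of $\{s>\sqrt r+1\}$ is at most $\ee^{-(n-2)/L}\to0$. This gives the first line.

For the third line, let $\xi_*$ be the smallest $\xi\ge z$ with $R_t(\xi)\ge r$. Then $z\le\xi_*\le\sqrt r$, and
\[
(\sqrt r-\xi_*)^2=(r-\xi_*^2)\,\frac{\sqrt r-\xi_*}{\sqrt r+\xi_*}\le\Big(\frac15+o(1)\Big)\Big(1-\frac{\xi_*}L\Big)^2t .
\]
So $d=(1-\varepsilon_*)(1-\xi_*/L)$ with $\varepsilon_*\le0.45\min(1,\sqrt t/L)$, and $-\log(1-\varepsilon_*)\le4\varepsilon_*/3$. It follows that
\[
J(t)\le w^{(n-1)/2}(1-\xi_*/L)^{n-2}\le w^{(n-1)/2}d^{\,n-2}\ee^{0.6\kappa\sqrt t}.
\]
The order of $J(0)$ is given by \eqref{size}, and \eqref{J} is proved.

\smallskip
{\em Step 3: integration.} By \eqref{tailR} and $\sqrt r\ge0.95\ell$,
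\[
\PP_*'(R'\ge t)\le C\ee^{-0.66\kappa\sqrt t}\quad(t\ge r/2),\qquad\PP_*'(R'-\mu\ge t)\le C\ee^{-1.8\theta_*t}\quad(0<t\le r).
\]
By the first bound and \eqref{J}, the event $\{\tilde R>r/2\}$ contributes $o(1)$ to the expectation in \eqref{upper}. On its complement, \eqref{J} gives
\[
\ee^{-\theta_*\mu}J(\tilde R)/J(0)\le C\exp\big(1.6\,\theta_*(R'-\mu)_+\big),
\]
which is uniformly integrable there by the second bound. Since $R'-\mu\to\zeta_*$, the expectation in \eqref{upper} is asymptotic to $\ee^{\theta_*\mu}M(\theta_*)$, with or without the restriction $R'\le10\mu$. Put $\bar\theta=\theta_*+1/2$. By \eqref{nu}, \eqref{tilt} and Lemma \ref{lem:geo}(a),
\[
\PP_0(R\ge r,\ \Xi(V)>z)\sim2n\Psi_n(\tau_w)\,\ee^{\bar\theta\alpha_n}\,\E\,\ee^{\bar\theta\zeta}.
\]
Weierstrass's product for the gamma function gives
\[
\E\,\ee^{\bar\theta\zeta}=\prod_{j\ge3}\frac{\ee^{-\bar\theta/j}}{\sqrt{1-2\bar\theta/j}}=\ee^{(3/2-\gamma)\bar\theta}\sqrt{\Gamma(3-2\bar\theta)/2}.
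\]
Finally $\bar\theta-\theta=O(1/\ell)$, so $\bar\theta$ may be replaced by $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor:tail}]
By \cite{ZO}, $\log\PP(\zeta\ge t)\sim-3t/2$ as $t\to\infty$. By \eqref{size},
\[
-\log\Pi_n(w)\sim x/2+\ell\sqrt x\qquad\text{if }\log n\le x=o(n).
\]
In this range, $\Pi_n(w)$ is therefore negligible against $\PP(\zeta\ge x-\alpha_n)$ if $\limsup x/\ell^2<1$, and the reverse holds if $\liminf x/\ell^2>1$. The theorem now follows from Propositions \ref{prop:without} and \ref{prop:with}, and so do the statements on $p_n$. For fixed $w$ we have $d\to1$, and \eqref{size} gives \eqref{LD}.
\end{proof}

\section{Stochastic limit and local Bahadur slopes}\label{sec:slopes}

\begin{proof}[Proof of Theorem \ref{thm:slope}]
Replacing $a$ by another centred unit vector $\tilde a$ changes $\sqrt{W_n}$ by at most $\|a-\tilde a\|$. Hence \eqref{LD} holds whenever $\|a-f_1\|\to0$.

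If $G$ has finite variance, the empirical quantile function converges to $G^{-1}$ in $L^2(0,1)$ almost surely, and so $W_n\to\rho^2(G)$. If the variance is infinite, the sample variance tends to infinity, while the empirical quantile function stays bounded on each interval $[\delta,1-\delta]$. The oscillation of $Y/\|Y\|$ on this interval then tends to zero. As $f_1$ integrates to zero over it, $\limsup\sqrt{W_n}$ is at most the norm of $f_1$ outside the interval. So $W_n\to0$.

Since $F_n$ is monotone and the limit in \eqref{LD} is continuous, we obtain $c_W(G)=-\log\rho^2(G)$ in both cases. The value of $c_W^*(G)$ follows from $\log\PP(\zeta\ge t)\sim-3t/2$.
\end{proof}

For example, the slope at the uniform distribution is $\log(\pi/3)$. The general bound on slopes reads $-\log\rho^2(G)\le2\,{\rm KL}(G)$. This is Talagrand's transportation inequality, optimized over location and scale; compare Gozlan's derivation \cite{GO} of that inequality from large deviations.

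We turn to close alternatives $G_\vartheta$ with continuous densities $g(x;\vartheta)$.

\begin{theorem}\label{thm:local}
Suppose that $h_\vartheta=(g(\cdot;\vartheta)/\varphi-1)/\vartheta$ converges in $L^2(\varphi)$ to $h=\sum_{j\ge1}h_jH_j$ as $\vartheta\to0$, and that $h_j\ne0$ for some $j\ge3$. Then the local exact Bahadur efficiency of $W_n$ is
\begin{equation}\label{eff}
\lim_{\vartheta\to0}\frac{c_W(G_\vartheta)}{2\,{\rm KL}(G_\vartheta)}=\frac{\sum_{j\ge3}h_j^2/j}{\sum_{j\ge3}h_j^2}\le\frac13 .
\end{equation}
It is at most $1/4$ for symmetric alternatives. The local approximate efficiency is three times as large.
\end{theorem}

\begin{proof}
The functions $B_\vartheta=(G_\vartheta-\Phi)/(\vartheta\varphi)$ converge to $B=-\sum h_jH_{j-1}/\sqrt j$, both in $L^2(\varphi)$ and locally uniformly. Hence $q_\vartheta=(G_\vartheta^{-1}-\Phi^{-1})/\vartheta$ converges pointwise to $q=\sum h_jf_{j-1}/\sqrt j$. Differentiate the quantile function of $(1-s)\Phi+sG_\vartheta$ with respect to $s$. Minkowski's inequality gives
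\[
\|q_\vartheta\|\le\int_0^1\bigg(\int\frac{B_\vartheta^2\,\varphi}{1+s\vartheta h_\vartheta}\dd x\bigg)^{1/2}\dd s .
\]
As $1+s\vartheta h_\vartheta\ge1-s$, the right side tends to $\|q\|$ by dominated convergence. So $q_\vartheta\to q$ in $L^2(0,1)$. Now $\sigma^2(G)(1-\rho^2(G))$ is the squared distance of $G^{-1}$ from the span of $f_0$ and $f_1$. Therefore $1-\rho^2(G_\vartheta)\sim\vartheta^2\sum_{j\ge3}h_j^2/j$.

The function $(1+u)\log(1+u)-u$ lies between $0$ and $u^2$, and it is asymptotic to $u^2/2$ at zero. So twice the divergence of $G_\vartheta$ from $\Phi$ is $\vartheta^2\sum_{j\ge1}h_j^2+o(\vartheta^2)$. Let $\bar m$ and $\sigma^2$ be the mean and variance of $G_\vartheta$. Passing to the closest normal law subtracts $\bar m^2+\sigma^2-1-\log\sigma^2=\vartheta^2(h_1^2+h_2^2)+o(\vartheta^2)$. Theorem \ref{thm:slope} completes the proof, since $h_3=0$ for symmetric alternatives.
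\end{proof}

\section{Alternatives}\label{sec:alt}
The Epps--Pulley statistic with tuning parameter $\beta>0$ is
\[
T_{n,\beta}=n\int\Big|\frac1n\sum_{j=1}^n\ee^{{\rm i}tY_{n,j}}-\ee^{-t^2/2}\Big|^2\varphi_\beta(t)\dd t .
\]
Here $Y_{n,j}=(X_j-\overline X_n)/S_n$, $S_n^2$ is the sample variance, and $\varphi_\beta$ is the ${\rm N}(0,\beta^2)$ density. Its approximate slope is the stochastic limit of $T_{n,\beta}/n$ divided by $\lambda_1$, where $\lambda_1\ge\lambda_2\ge\ldots$ are the eigenvalues of the covariance operator of its limiting process \cite{EH}. For a fair comparison we need to know that this test suffers no loss of the kind found above. The following one-sided bound, obtained by a standard linearization, suffices.

\begin{lemma}\label{lem:EP}
$\displaystyle\limsup_{\varepsilon\to0}\,\limsup_{n\to\infty}\frac1{n\varepsilon}\log\PP_0(T_{n,\beta}\ge n\varepsilon)\le-\frac1{2\lambda_1}$.
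\end{lemma}

\begin{proof}
Norms are now those of $L^2(\varphi_\beta)$. By symmetry of $\varphi_\beta$, we may replace $\ee^{{\rm i}u}$ by ${\rm cas}\,u=\cos u+\sin u$. Let $\Delta$ be the sum of the norms of the centred sample means of $X_j$, $X_j^2$, $t\,{\rm cas}'(tX_j)$ and $tX_j\,{\rm cas}'(tX_j)$. If $\Delta\le1/4$, Taylor's formula gives $\sqrt{T_{n,\beta}/n}\le\|n^{-1}\sum_j Z_j\|+C\Delta^2$, where
\[
Z_j(t)={\rm cas}(tX_j)-\ee^{-t^2/2}\big(1+tX_j-t^2(X_j^2-1)/2\big).
\]
The covariance kernel of $Z_1$ is $\ee^{-(s-t)^2/2}-(1+st+s^2t^2/2)\ee^{-(s^2+t^2)/2}$, which is the kernel in \cite{EH}.

Consider independent copies of a centred element of a Hilbert space whose norm has mean square $v$ and some finite exponential moment. By \cite{PS}, the norm of their average exceeds $u$ with probability at most $2\exp(-nu^2/(2v+Cu))$. Hence $\PP_0(\Delta>\varepsilon^{1/3})\le C\exp(-cn\varepsilon^{2/3})$, which is negligible. Otherwise $\Delta^2=o(\sqrt\varepsilon)$. Apply the same inequality to the components of the $Z_j$ along a finite net of unit vectors in the span of the first $K$ eigenfunctions, where $v\le\lambda_1$, and to the component orthogonal to this span, where $v=\sum_{j>K}\lambda_j$. Taking $K$ large and the net fine gives the claim.
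\end{proof}

Thus the local approximate efficiencies in \cite{EH} are lower bounds for the local exact efficiency of the Epps--Pulley test, with slopes understood as lower limits. The alternatives of \cite{EH,MNO} all satisfy the assumption of Theorem \ref{thm:local}. They are
\begin{itemize}
\item the Lehmann alternative $(1+\vartheta)\Phi^\vartheta\varphi$, with $h=1+\log\Phi$;
\item the first Ley--Paindaveine alternative $\varphi\,\ee^{-\vartheta(1-\Phi)}(1+\vartheta\Phi)$, with $h=2\Phi-1$;
\item the second Ley--Paindaveine alternative $\varphi\,(1-\vartheta\pi\cos(\pi\Phi))$, with $h=-\pi\cos(\pi\Phi)$;
\item three contaminations $(1-\vartheta)\varphi+\vartheta p$ by a normal density $p$, with $h=p/\varphi-1$.
\end{itemize}
For contamination with ${\rm N}(b,1)$ we have $h_j^2=b^{2j}/j!$. For ${\rm N}(0,\sigma^2)$ with $\sigma^2<2$, the odd coefficients vanish and $h_{2j}^2=\binom{2j}j((1-\sigma^2)/2)^{2j}$. The first two columns of Table \ref{tab} are numerical evaluations of \eqref{eff} and of its triple. The last column is quoted from \cite{EH} and rests on the approximation of $\lambda_1$ given there.

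\begin{table}[ht]
\centering
\begin{tabular}{r|ccc}
Alternative & $W_n$, exact & $W_n$, approximate & $T_{n,1}$\\ \hline
Lehmann & 0.33 & 0.99 & 0.74\\
1st Ley--Paindaveine & 0.32 & 0.95 & 0.94\\
2nd Ley--Paindaveine & 0.29 & 0.88 & 0.98\\
Contamination with N(1,1) & 0.31 & 0.93 & 0.50\\
Contamination with N(0.5,1) & 0.33 & 0.98 & 0.65\\
Contamination with N(0,0.5) & 0.23 & 0.69 & 0.59
\end{tabular}
\caption{Local Bahadur efficiencies of the Shapiro--Wilk test and of the Epps--Pulley test with $\beta=1$}\label{tab}
\end{table}

Judged by approximate efficiency, the Shapiro--Wilk test is ahead of the Epps--Pulley test, or level with it, for five of the six alternatives. Judged by exact efficiency, it is behind for all six, by a factor of at least $1.5$. This ordering does not depend on our numerical values, since each entry of the last column exceeds the universal bound $1/3$. By Theorem \ref{thm:main}, the two rankings concern different significance levels. The limit law, on which the first is based, is correct down to levels $n^{-3+o(1)}$. Beyond that point the critical value of the Shapiro--Wilk test is set by the chance of one outlier in a normal sample.

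\end{document}
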